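# The Smoothed Complexity of Dual Coordinate Descent for Linear SVM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual coordinate descent trains a linear support vector machine to accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations. For the hinge loss, however, the hidden constant can be arbitrarily large even with two training instances. We determine its order when arbitrary data are slightly perturbed. With $l$ instances, penalty parameter $C$ and noise level $\sigma$, the constant for the cyclic method is $O(Cl^{5/2}/\sigma+C^2l^3)$, and the linear rate holds from the first iteration. No condition number appears, and the noise may preserve sparsity. Lower bounds from the usual starting point show that the order $Cl^{5/2}/\sigma$ is exact for small noise, including in the standard Gaussian model.

## 1. Introduction

A linear support vector machine with the hinge loss (L1-SVM) is trained on pairs $(x_i,y_i)\in\mathbb R^n\times\{-1,+1\}$, $i=1,\dots,l$, by minimizing
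$$\tfrac12\|w\|^2+C\sum_i\max(1-y_iw^Tx_i,0).$$
Its dual is
$$\min_\alpha\ f(\alpha)=\tfrac12\Big\|\sum_i\alpha_iy_ix_i\Big\|^2-\sum_i\alpha_i\qquad\text{subject to }0\le\alpha_i\le C.\tag{1}$$

Hsieh et al. (2008) solve (1) by minimizing over $\alpha_1,\dots,\alpha_l$ in turn. One such pass is an *iteration*. Write $\Delta=f-\min f$ for the gap, and $\Delta_k$ for its value after $k$ iterations. Their main theorem, based on Luo and Tseng (1992), gives $\mu<1$ and $k_0$ such that
$$\Delta_{k+1}\le\mu\Delta_k\qquad\text{for all }k\ge k_0.\tag{2}$$
It bounds neither constant. For the squared hinge loss, explicit constants follow from strong convexity of the dual. Problem (1) need not be strongly convex, and it is the subject of this paper.

Wang and Lin (2014) obtain $k_0=0$, with $\mu$ depending on a Hoffman-type error bound. Gladin and Ibodova (2026) sharpen their factor using quantities at the optimum. They also give problems with $l=2$ and $C=1$ on which halving the gap takes arbitrarily long. A bound on $\mu$ in terms of the problem size must therefore exclude some inputs.

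We exclude them through smoothed analysis (Spielman & Teng, 2004): an adversary chooses the data, which then receive a small amount of noise. We prove that *for small noise of level $\sigma$, the method needs $\Theta(Cl^{5/2}\sigma^{-1}\log(1/\epsilon))$ iterations against the worst adversary*. The algorithm is unchanged, and the upper bound needs randomness only in the lengths $\|x_i\|$.

Section 2 states the upper bound, and Section 3 treats other update orders. Section 4 compares the result with earlier analyses. Lower bounds are in Section 5, and all proofs are in the appendix. Throughout, $c$ denotes a positive absolute constant that may change between occurrences. We assume $Cl\ge1$ and $0<\epsilon\le1$.

## 2. The Rate of Dual Coordinate Descent

For nonzero instances, define
$$s_i=1/\|x_i\|,\qquad z_i=s_iy_ix_i,\qquad G_{ij}=z_i^Tz_j,\qquad\beta_i=\alpha_i/s_i.$$
The $z_i$ are unit vectors, and (1) becomes
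$$\min_\beta\ \tfrac12\beta^TG\beta-s^T\beta\qquad\text{subject to }0\le\beta_i\le C/s_i.\tag{3}$$
This scaling changes neither the updates nor the objective values.

**Algorithm 1** (Hsieh et al., 2008). Start from a feasible $\beta$. In each iteration, for $i=1,\dots,l$, set
$$\beta_i\leftarrow\min\big(\max(\beta_i-(G\beta-s)_i,\,0),\ C/s_i\big).$$

We measure noise by Fisher information.

**Definition.** Random data are *$\sigma$-smoothed* if, conditionally on $z_1,\dots,z_l$, the numbers $s_i$ are independent and have continuously differentiable densities $p_i$ on $\mathbb R$, with
$$\mathbb E\big[(p_i'(s_i)/p_i(s_i))^2\big]\le\sigma^{-2}\qquad\text{for all }i.$$
The expectation includes any randomness in the directions $z_i$.

To fix the scale, let $\mathcal E$ be the event that $\|x_i\|\le1$ for all $i$. There are two main examples, both verified in Appendix A.1.

* **Length noise.** The directions are fixed and arbitrary, and $s_i=\bar s_i+\sigma\xi_i$ with $\bar s_i\ge1+\pi\sigma$. The $\xi_i$ are independent with density $(1+\cos\xi)/(2\pi)$ on $[-\pi,\pi]$. These data are $\sigma$-smoothed, and $\mathcal E$ always holds. Rank, sparsity and all angles between instances are preserved.
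* **Gaussian noise.** The labels are fixed, and $x_i=\bar x_i+\tau g_i$ with $\|\bar x_i\|\le1/2$. The $g_i$ are independent. Each is standard normal on a set of $n_i\ge1$ features containing the support of $\bar x_i$, and zero elsewhere. If $\tau\le1/(4\sqrt{n_i})$ for all $i$, the data are $(\tau/c)$-smoothed and $\Pr(\mathcal E)\ge1-l\exp(-1/(32\tau^2))$.

Length noise leaves $G$ as singular as it was. Its effect is to make the level sets of (3) narrow in any prescribed direction. The progress of Algorithm 1 depends on only $l$ directions, the rows of the strictly lower triangle of $G$. Bounding the widths in these directions gives the main result.

**Theorem 1.** *Let the data be $\sigma$-smoothed, and put*
$$\kappa=\frac{Cl^{5/2}}{\sigma}+C^2l^3.$$

1. *For $0<\delta<1$, with probability at least $\Pr(\mathcal E)-\delta$, Algorithm 1 satisfies*
$$\Delta_{k+1}\le\Big(1-\frac{\delta}{c\kappa}\Big)\Delta_k$$
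*for every feasible starting point and every $k\ge0$.*
2. *Let $N(\epsilon)$ be the number of iterations needed to reach $\Delta\le\epsilon$ from the worst feasible starting point. Then*
$$\mathbb E[1_{\mathcal E}N(\epsilon)]\le c\,\kappa\log(2Cl/\epsilon).$$

Thus (2) holds with $k_0=0$ and a factor $\mu$ that depends only on $l$, $C$, $\sigma$ and $\delta$. The first term of $\kappa$ dominates when $\sigma\le1/(C\sqrt l)$.

## 3. Implementation Issues

Hsieh et al. (2008) also propose two other update orders. In this section the data are $\sigma$-smoothed, the feasible starting point is arbitrary, and $H=\lceil\log_2(2C^2l^2/\epsilon)\rceil$.

### 3.1. Permuting the Variables

The variables may be visited in a new order in each iteration.

**Theorem 2.** *Let $N$ be the number of iterations needed to reach $\Delta\le\epsilon$. With independent uniformly random permutations, $\mathbb E[1_{\mathcal E}N]\le c\kappa H$. With arbitrary permutations, even ones chosen after seeing the data,*
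$$\mathbb E[1_{\mathcal E}N]\le(1+10Cl^3/\sigma)H.$$

### 3.2. The Online Order

Here each step updates one uniformly random variable. We count $l$ steps as one iteration.

**Theorem 3.** *For the online order, $\mathbb E[1_{\mathcal E}N]\le4(1+10Cl/\sigma)H$.*

## 4. Relations with Other Analyses

### 4.1. Rates for a Fixed Data Set

The factors of Wang and Lin (2014) and of Gladin and Ibodova (2026) apply to every data set, but they contain growth constants that the problem size does not control. Park (2026) gives a variational identity for the contraction factor in the worst case over linear terms. Theorem 1 instead bounds the factor by the input parameters. We use the normalization (3) and a one-iteration inequality, (7) below, that follows from the argument of Gladin and Ibodova.

Shalev-Shwartz and Zhang (2013) analyze the online order. For the hinge loss, their bound without further assumptions on the data is sublinear.

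Sun and Ye (2021) show that unconstrained cyclic descent is slow on matrices close to the all-ones matrix. Our lower bounds use the same slow Fourier modes. The additional task is to keep these modes inside the box, despite the noise, along the whole trajectory from $\alpha=0$.

### 4.2. Random Perturbations

Anagnostides and Sandholm (2024) prove polynomial smoothed bounds with a $\log(1/\epsilon)$ dependence for gradient methods in zero-sum games. They perturb every matrix entry and do not optimize the exponents. Cortild and Cartis (2026) also study the smoothed complexity of gradient methods. Perturbations that preserve zeros appear in Sankar et al. (2006).

The principle that random costs isolate a minimizer is familiar from Mulmuley et al. (1987). Khanin and Zhang (2012) quantify the nondegeneracy of random minimizers through second derivatives of convex value functions, and Lemma 1 below is an estimate of this kind.

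Two further steps are needed here. First, noise in the data moves the box in (3) as well as the linear term, so the value function is only semiconvex. Second, estimating one coordinate at a time gives the exponent $3$ of Theorem 2. We reach $5/2$ by moving all lengths together and using cancellation among the independent terms $p_i'/p_i$.

## 5. Lower Bounds

Both results below concern Algorithm 1 started at $\alpha=0$. The first uses Gaussian noise on every feature.

**Theorem 4.** *Let $l\ge9$ be divisible by $3$, and let $Cl>12$. For every $\tau>0$ that is sufficiently small in terms of $l$ and $C$, there are labeled instances with $\|\bar x_i\|\le1/2$ and the following property. After Gaussian noise of level $\tau$ is added to all features, with probability at least $3/4$, $\mathcal E$ holds and*
$$\Delta_k\ge\frac{\tau C\sqrt l}{c}\exp\Big(-\frac{c\,\tau k}{Cl^{5/2}}\Big)\qquad\text{for all }k\ge0.$$

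With Theorem 1, this gives the smoothed complexity $\Theta(Cl^{5/2}\tau^{-1}\log(1/\epsilon))$ for small $\tau$ and $\epsilon$. For large $C$, the second result covers the whole range in which the first term of $\kappa$ dominates.

**Theorem 5.** *Let $l\ge4$ be even, $C\ge600$, and $\sigma\le1/(C\sqrt l)$. There are data with length noise of level $\sigma$ such that, with probability at least $3/4$,*
$$\Delta_k\ge\frac{\sigma^2}{128\,l^2}\exp\Big(-\frac{c\,\sigma k}{Cl^{5/2}}\Big)\qquad\text{for all }k\ge0.$$

In this range, part 2 of Theorem 1 is tight up to an absolute constant for every $\epsilon\le(\sigma/l)^4$. By Theorem 3, at high accuracy the online order is faster on both families by a factor $\Omega(l^{3/2})$.

## 6. Discussion and Conclusions

We have replaced the unspecified constants in (2) by a smoothed bound whose leading term has the exact order in $l$, $C$ and the noise level.

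The analysis needs random lengths, so it does not cover data normalized to unit length after the noise is added. We do not know whether the term $C^2l^3$ is necessary for larger noise. The lower bounds concern the cyclic order only, and we do not claim that Theorem 2 is tight.

## Appendix A. Proofs

### A.1. The Two Noise Models

For length noise, the Fisher information of $\xi_i$ is
$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\sin^2\xi}{1+\cos\xi}\,d\xi=1.$$
Its mean is zero and its variance is $\pi^2/3-2<2$.

For Gaussian noise, condition on $v=x_i/\|x_i\|$. The density of $s_i$ is proportional to $s^{-n_i-1}\exp(-\|v/s-\bar x_i\|^2/(2\tau^2))$ for $s>0$, and it extends smoothly by zero. Hence
$$p_i'/p_i=\|x_i\|\,\big(\|g_i\|^2-n_i-1+\bar x_i^Tg_i/\tau\big).$$
The two factors have $L^4$ norms $O(1)$ and $O(\sqrt{n_i}+1/\tau)=O(1/\tau)$, which gives the bound on the Fisher information. Finally, $\|x_i\|>1$ requires $\|g_i\|>\sqrt{n_i}+1/(4\tau)$. Gaussian concentration then gives the bound on $\Pr(\mathcal E)$.

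### A.2. A One-Variable Estimate

For a convex $\varphi:\mathbb R\to\mathbb R$ and $\gamma>0$, let
$$\partial_\gamma\varphi(\theta)=\{q:\ \varphi(\theta')\ge\varphi(\theta)+q(\theta'-\theta)-\gamma\ \text{ for all }\theta'\}.$$
This set is an interval. Denote its length by $\rho_\gamma(\theta)$.

**Lemma 1.** *If the slopes of $\varphi$ lie in a closed interval of length $b$, then for all $\gamma,T>0$,*
$$\int\rho_\gamma(\theta)^2\,d\theta\le8b\gamma,\qquad\Big|\Big\{\theta:\ \sup_{\gamma>0}\rho_\gamma(\theta)^2/\gamma>T\Big\}\Big|\le\frac{32b}{T}.$$

*Proof.* We may ignore the countably many points where $\varphi$ is not differentiable. Since $\varphi'(\theta)\in\partial_\gamma\varphi(\theta)$,
$$\rho_\gamma(\theta)^2/4\le\int_{\partial_\gamma\varphi(\theta)}|\varphi'(\theta)-q|\,dq.$$
Fix $q$ and put $g(\theta)=\varphi(\theta)-q\theta$. Then $q\in\partial_\gamma\varphi(\theta)$ exactly when $g(\theta)\le\inf g+\gamma$. This is possible only for $q$ in the interval of slopes. Since $g$ has at most two monotone pieces, the integral of $|g'|$ over this set of $\theta$ is at most $2\gamma$. Exchanging the integrals proves the first bound.

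Now suppose $\rho_\gamma(\theta)^2>T\gamma$. Some $q\in\partial_\gamma\varphi(\theta)$ has $d=|q-\varphi'(\theta)|\ge\rho_\gamma(\theta)/2$. By symmetry, assume $q>\varphi'(\theta)$, and put $t=2\gamma/d$. The right derivative at $\theta+t$ is at least $q-\gamma/t=\varphi'(\theta)+d/2$. So the measure $\varphi''$ gives $[\theta,\theta+t]$ mass at least $d/2>tT/16$.

The Hardy–Littlewood inequality on the line states that, for a measure of total mass at most $b$, the points lying in an interval of average density above $T'$ have Lebesgue measure at most $2b/T'$. Take $T'=T/16$. ∎

### A.3. Widths of the Level Sets

For a matrix $M$ with $l$ columns, define on $\mathcal E$
$$W_M(\gamma)=\max\{\|M(\beta-\beta')\|^2:\ \beta,\beta'\text{ feasible with gaps at most }\gamma\},$$
and put $K_M=\sup_{\gamma>0}W_M(\gamma)/\gamma$. Set both to zero outside $\mathcal E$. We write $W_u$ and $K_u$ when $M=u^T$.

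In this subsection we condition on the directions. Let $F_i$ be the Fisher information of $p_i$, and put
$$\Lambda=Cl,\qquad\Gamma=\Lambda\Big(\Lambda+\sqrt{\textstyle\sum_iF_i}\Big).$$
Since $\int|p_i'|\le\sqrt{F_i}$, we have $\int p_i'=0$ and $\sup p_i\le\sqrt{F_i}/2$.

**Lemma 2.** *If $\|u\|_\infty\le1$, then $\mathbb EW_u(\gamma)\le c\Gamma\gamma$ and $\Pr(K_u>T)\le c\Gamma/T$.*

*Proof.* Assume $u\neq0$ and all $s_i\ge1$. Put $w=\sum_i\alpha_iz_i/s_i$ and $m_i=z_i^Tw/s_i$. Differentiate as $s$ moves in direction $u$ with $\alpha$ fixed. Then $\|w\|,\|\dot w\|\le\Lambda$ and $\|\ddot w\|\le2\Lambda$, and
$$q:=-\dot f=\sum_iu_i\beta_im_i,\qquad|\ddot f|\le3\Lambda^2.$$

*Step 1: $q$ tracks $u^T\beta$.* Use stars for values at an optimum. Expanding $f$ gives
$$\Delta=\tfrac12\|w-w^*\|^2+\sum_i(m_i^*-1)(\alpha_i-\alpha_i^*),$$
and optimality makes every summand nonnegative. Moreover,
$$q-q^*-u^T(\beta-\beta^*)=\sum_iu_i\beta_i(m_i-m_i^*)+\sum_iu_i(\beta_i-\beta_i^*)(m_i^*-1).$$
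For $\Delta\le1$ it follows that
$$|q-q^*-u^T(\beta-\beta^*)|\le\Lambda\sqrt{2\Delta}+\Delta\le3\Lambda\sqrt\Delta.\tag{4}$$
If $\alpha_i^*>0$, then $m_i^*\le1$. Also $\sum_i\alpha_i^*m_i^*=\|w^*\|^2\ge0$. Thus $|q^*|\le\sum_i\alpha_i^*(2-m_i^*)\le2\Lambda$. By (4), $|q|\le6\Lambda$ whenever $\Delta\le1$.

*Step 2: a convex function on each short segment.* Consider a line $s=s^0+\theta u$ and the intervals $J_j=[j/\Lambda,(j+1)/\Lambda]$, $j\in\mathbb Z$. Let $J$ be the subinterval of $J_j$ on which all $s_i\ge1$, and suppose it is nonempty. For each $\alpha$, the function
$$\psi_\alpha(\theta)=-f+\tfrac32\Lambda^2(\theta-j/\Lambda)^2$$
is convex on $J$.

Let $\varphi$ be the supremum of the tangent lines to $\psi_\alpha$ at $\theta$, over all pairs $(\theta,\alpha)$ with $\theta\in J$ and $\Delta\le1$. It is convex on $\mathbb R$, has slopes in $[-6\Lambda,9\Lambda]$, and equals $\max_\alpha\psi_\alpha$ on $J$. If $\Delta\le\gamma\le1$ at $(\theta,\alpha)$, then $\psi_\alpha'(\theta)\in\partial_\gamma\varphi(\theta)$. Two such points at the same $\theta$ therefore have values of $q$ within $\rho_\gamma(\theta)$ of each other. By (4),
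$$W_u(\gamma)\le2\rho_\gamma(\theta)^2+72\Lambda^2\gamma.\tag{5}$$
This also holds for $\gamma>1$, because $W_u\le\Lambda^2$.

*Step 3: integration.* Along the line, the joint density $p=\prod_ip_i$ satisfies
$$\max_{J_j}p\le\int_{J_j}\big(\Lambda p+|u^T\nabla p|\big)\,d\theta.$$
The variables $p_i'/p_i$ are independent with mean zero, so
$$\int_{\mathbb R^l}|u^T\nabla p|=\mathbb E\Big|\sum_iu_ip_i'/p_i\Big|\le\sqrt{\textstyle\sum_iF_i}.$$
Apply Lemma 1 with $b=15\Lambda$ on each segment, sum over $j$, and integrate over parallel lines. With (5), this gives
$$\mathbb EW_u(\gamma)\le(240\Gamma+72\Lambda^2)\gamma,\qquad\Pr(K_u>2T+72\Lambda^2)\le480\Gamma/T.$$
Both claims follow because $\Lambda^2\le\Gamma$. ∎

Let $L$ be the strictly lower triangular part of $G$.

**Lemma 3.** *We have $\mathbb EW_L(\gamma)\le cl\Gamma\gamma$ and $\Pr(K_L>T)\le cl\Gamma/T$.*

*Proof.* The first bound follows by applying Lemma 2 to each row of $L$.

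For the second, take a vector $\varsigma$ of independent uniform signs and put $u=L^T\varsigma/\sqrt{24l}$. Since $(L^T\varsigma)_i=z_i^T\sum_{j>i}\varsigma_jz_j$, Kolmogorov's maximal inequality gives $\|u\|_\infty\le1$ with probability at least $23/24$.

Suppose $K_L>T$, and choose $\gamma$ and points $\beta,\beta'$ with gaps at most $\gamma$ such that $\|L(\beta-\beta')\|^2>T\gamma$. By the Paley–Zygmund inequality, $(\varsigma^TL(\beta-\beta'))^2>T\gamma/2$ with probability at least $1/12$. Thus, with probability at least $1/24$ over the signs, both $\|u\|_\infty\le1$ and $K_u>T/(48l)$ hold. The vector $u$ is independent of $s$, so Fubini's theorem and Lemma 2 finish the proof. ∎

**Lemma 4.** *For the identity matrix $I$, $\mathbb EW_I(\gamma)\le5C\gamma\sum_i\sqrt{F_i}$.*

*Proof.* Fix $i$ and all $s_j\ge1$ with $j\ne i$, and write $\theta=s_i$. Minimizing (3) over the other variables leaves $h(t)-\theta t$ with $t=\beta_i\in[0,C/\theta]$. Here $h$ is convex on $[0,C]$ and does not depend on $\theta$. Put $\varphi(\theta)=\max_{0\le t\le C}(\theta t-h(t))$. Let $\theta_0$ be the infimum of those $\theta\ge1$ for which some maximizer exceeds $C/\theta$.

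For $1\le\theta<\theta_0$, a gap of at most $\gamma$ implies $\beta_i\in\partial_\gamma\varphi(\theta)$. For $\theta>\theta_0$, the function $h(t)-\theta_0t$ is nonincreasing on $[0,C/\theta]$, so $\Delta\ge(\theta-\theta_0)(C/\theta-\beta_i)$. With $e_i$ the $i$th unit vector, Lemma 1 gives
$$\int_1^\infty W_{e_i}(\gamma)\,d\theta\le8C\gamma+\int_0^\infty\min(C,\gamma/t)^2\,dt=10C\gamma.$$
Multiply by $\sup p_i$ and sum over $i$. ∎

Averaging over the directions and using Jensen's inequality, we obtain the unconditional bounds
$$\mathbb EW_L(\gamma)\le c\kappa\gamma,\qquad\Pr(K_L>T)\le c\kappa/T,\qquad\mathbb EW_I(\gamma)\le5Cl\gamma/\sigma.\tag{6}$$

### A.4. Proof of Theorem 1

Work on $\mathcal E$. Let one iteration take $\beta$ to $\beta^+=\beta+d$, with gaps $\Delta$ and $\Delta^+$. Exact minimization and $G_{ii}=1$ give $\Delta-\Delta^+\ge\|d\|^2/2$.

Let $g_i$ be the $i$th partial derivative just after $\beta_i$ is updated. Then $g_i(\beta_i^+-\beta_i^*)\le0$, and the gradient at $\beta^+$ is $g+L^Td$. Convexity yields $\Delta^+\le d^TL(\beta^+-\beta^*)$. Hence
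$$(\Delta^+)^2\le2(\Delta-\Delta^+)\,W_L(\Delta^+).\tag{7}$$
In particular, $\Delta^+\le\big(1-1/(1+2K_L)\big)\Delta$. Part 1 follows from (6) and $\kappa\ge1$.

Every feasible point has gap at most $2\Lambda^2$. Divide the run into $H$ phases, one for each level $\gamma=2\Lambda^22^{-j}$, $0\le j<H$. A phase consists of the iterations that start with $\Delta\in(\gamma/2,\gamma]$. By (7), each of them except the last reduces the gap by at least $\gamma^2/(8W_L(\gamma))$. The phase therefore has at most
$$1+4W_L(\gamma)/\gamma\tag{8}$$
iterations, whatever the starting point. Summing and using (6) proves part 2. ∎

### A.5. Proofs of Theorems 2 and 3

After relabeling, (6) holds for each fixed permutation, and (7) holds for whichever permutation is used.

For random permutations, fix the data and let $\overline W$ be the average of $W_L(\gamma)$ over all orders. Each iteration has $W_L(\gamma)\le2\overline W$ with probability at least $1/2$. A phase contains at most $1+8\overline W/\gamma$ such iterations, so its expected length is at most $2+16\overline W/\gamma$.

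For arbitrary permutations, use $W_L\le l^2W_I/2$ in (8). In both cases, (6) gives Theorem 2.

In the online order, an exact update is at least as good as adding $t(\beta_i^*-\beta_i)$ to $\beta_i$, for any $t\in[0,1]$. While $\Delta\in(\gamma/2,\gamma]$, the expected decrease per step is therefore at least $(t\gamma-t^2W)/(2l)$, where $W=W_I(\gamma)$. For $t=\gamma/(\gamma+2W)$, this is at least $\gamma^2/(4l(\gamma+2W))$. The total decrease in the phase is at most $\gamma$, so the expected number of steps is at most $4l(1+2W/\gamma)$. Now (6) gives Theorem 3. ∎

### A.6. Proof of Theorem 4

We write $\mathbf 1$ for the all-ones vector and $\|r\|_G^2=r^*Gr$.

*The data.* Let $m=l/3$, $\omega=\exp(2\pi\mathrm i/m)$ and $\phi=(\omega^j)_{j=1}^m$. Let $P$ be the orthogonal projection onto the span of $\operatorname{Re}\phi$ and $\operatorname{Im}\phi$. Then $P\mathbf 1=0$ and $P_{jj}=2/m$. Put
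$$\eta=\tau^{2/3},\qquad\lambda=\frac{200\,\tau}{C\sqrt m},\qquad a=1-\eta+\frac{2(\eta-\lambda)}m.$$
We take $y_i\bar x_i=z_i/\bar s_i\in\mathbb R^{m+1}$, with three groups of $m$ instances:

* *primers*, with $z_i=e_1$ and $\bar s_i=Cm/2>2$;
* *anchors*, with $z_i=-e_1$ and $\bar s_i=4$;
* *main instances*, with $\bar s_i=2$ and with the $z_i$ equal to the unit-length rows of $Z=[\sqrt a\,\mathbf 1,\ \sqrt\eta(I-P)+\sqrt\lambda P]$.

The primers come first. Anchors and main instances then alternate, beginning with an anchor. In this proof we use $\beta_i=\alpha_i/\bar s_i$, so the noise changes only the Gram matrix. In particular, it replaces $Z$ by $\hat Z=Z+2\tau\Xi$, where $\Xi$ has independent standard normal entries.

Let $\xi=\Xi e_1$. The event $1/2\le\|P\xi\|\le3$ has probability $\exp(-1/8)-\exp(-9/2)>3/4$. Fix all the normal variables at a point of this event, and let $\tau\to0$ with $l$ and $C$ fixed. By Fatou's lemma, it suffices to prove the conclusion for all small $\tau$ at each such point. The event $\mathcal E$ holds for small $\tau$.

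*The first iterations.* At $\tau=0$, the primers go to their upper bounds $2/m$, which gives $w=2e_1$. Each anchor then increases by $6$, or up to its bound $C/4$. The next main variable increases by the same amount and restores $w=2e_1$. After $\lceil C/24\rceil$ iterations, all anchors and main variables equal $C/4$. The partial derivatives of primers and anchors are then strictly negative.

For small $\tau$, the Gram matrix changes by $O(\eta)$. Each update is locally Lipschitz in this matrix and in $\beta$. So after $k_1=\lceil C/24\rceil+1$ iterations, primers and anchors are exactly at their upper bounds. The vector of main variables is $\beta^{k_1}=(C/4)\mathbf 1+O(\eta)$.

*The reduced problem.* Hold primers and anchors at their bounds, and drop the constraints on the main variables. Without noise, the Hessian is
$$G=ZZ^T=a\mathbf 1\mathbf 1^T+\eta(I-P)+\lambda P,$$
and the linear coefficient is $(mC/4+O(\eta))\mathbf 1$. The minimizer is thus $\bar\beta=(C/4+O(\eta))\mathbf 1$. With noise, denote the Hessian by $\hat G=\hat Z\hat Z^T$ and the minimizer by $\hat\beta$.

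Put $R=(G/\lambda)^{1/2}$. The matrix $G^{-1/2}Z$ has orthonormal rows, and $\tau/\sqrt\lambda\to0$. Therefore
$$R^{-1}\to P,\qquad\|R\|=O(\tau^{-1/2}),\qquad\lambda R\hat G^{-1}R\to I.\tag{9}$$

Let $\bar w$ and $\hat w$ be the weight vectors at $\bar\beta$ without and with noise. The noisy gradient at $\bar\beta$ is $Z(\hat w-\bar w)+2\tau\Xi\hat w$, where $\hat w-\bar w=O(\tau)$ and $\hat w\to2e_1$. Also $\|R^{-1}Z\|=\sqrt\lambda$ and $R(\beta^{k_1}-\bar\beta)=O(\tau^{1/6})$. By (9), the error $r=\beta^{k_1}-\hat\beta$ satisfies
$$Rr\to(4\tau/\lambda)P\xi=\operatorname{Re}(b\phi)$$
for a complex number $b$ independent of $\tau$. Its modulus is
$$|b|=\frac{\sqrt2\,C}{50}\|P\xi\|\in\Big[\frac C{100},\frac C{10}\Big].$$

*The slow mode.* An unconstrained iteration multiplies the error by $B=I-\hat A^{-1}\hat G$, where $\hat A$ is the lower triangle of $\hat G$ including the diagonal. The limit $A$ of $\hat A$ is the lower triangular matrix of ones. By (9),
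$$\lambda R(I-B)^{-1}R^{-1}=(\lambda R\hat G^{-1}R)\,R^{-1}\hat AR^{-1}\to PAP.$$
Summing a geometric series gives $PAP\phi=\phi/(1-\bar\omega)$. So $PAP$ is normal, and this eigenvalue is simple. Consequently $RBR^{-1}$ has an eigenvalue $\nu=1-\lambda(1-\bar\omega+o(1))$, whose right and left eigenvectors tend to $\phi$ and $\phi^*$. For small $\tau$,
$$\exp(-40\lambda/m^2)\le|\nu|^2\le1.$$

*The constraints do not interfere.* No update increases the $\hat G$-norm of the error. So (9) gives $\|RB^kR^{-1}\|\le1+o(1)$ uniformly in $k$, and hence
$$B^kr=\operatorname{Re}(b\nu^k\phi)+o(1)$$
uniformly in $k$. All entries of $\hat\beta$ and of the iterates $\beta^{k_1}-r+B^kr$ are within $C/5+o(1)$ of $C/4$. They therefore lie inside the feasible interval $[0,C/2]$.

During these updates, $w$ stays within $2\|r\|_{\hat G}=o(1)$ of its value after iteration $k_1$. Primers and anchors thus remain at their bounds, and Algorithm 1 follows the unconstrained iteration forever.

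Testing $RB^kr$ against the left eigenvector gives
$$\Delta_{k_1+k}\ge\tfrac12\|B^kr\|_{\hat G}^2\ge\big(\tfrac18-o(1)\big)\lambda m|b|^2|\nu|^{2k},$$
again uniformly in $k$. Since $\Delta_k\ge\Delta_{k_1+k}$, substituting the value of $\lambda$ proves the theorem. ∎

### A.7. Proof of Theorem 5

*The directions.* Now let $\omega=\exp(2\pi\mathrm i/l)$, $\chi_j=(-1)^j$ and $\phi_j=(-\omega)^{-j}$. Let $P$ project onto the span of $\operatorname{Re}\phi$ and $\operatorname{Im}\phi$. Then $P\mathbf 1=P\chi=0$ and $|P_{ij}|\le2/l$. Put
$$h=\frac C4,\qquad\eta=\frac3{2h},\qquad\lambda=\frac{200\,\sigma}{h\sqrt l},\qquad a=1-\eta+\frac{2(\eta-\lambda)}l.$$
The hypotheses give $h\ge150$, $\lambda\le\eta\le1/100$ and $\sigma\sqrt l\le1/(4h)$. Choose unit vectors with Gram matrix
$$G=a\chi\chi^T+\eta(I-P)+\lambda P\succeq\lambda I.$$

The unconstrained iteration matrix $B=-(I+L)^{-1}L^T$ satisfies $Be_1=0$. Adding the decreases of the $l$ updates gives
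$$\|r\|_G^2-\|Br\|_G^2=\|r-Br\|^2.\tag{10}$$

The matrix $G$ is circulant, say $G_{ij}=q_{(i-j)\bmod l}$. With $S(x)=\sum_{j=0}^{l-1}x^j$, define
$$\Phi(\zeta)=\sum_{j=0}^{l-1}q_j\zeta^j=\eta+aS(-\zeta)-\frac{\eta-\lambda}l\big[S(-\omega\zeta)+S(-\zeta/\omega)\big].$$
For $v=(\zeta^{-j})_{j=1}^l$, the $i$th entry of $\zeta^{-l}(I+L)v+L^Tv$ is $\zeta^{-l-i}\Phi(\zeta)$. Each root of $\Phi$ therefore gives $Bv=\zeta^{-l}v$. We use two roots.

*A slow root.* Put $\zeta=-\omega\exp(t/l)$. The term $aS(-\zeta)$ vanishes at $t=0$. On the circle $|t|=20\lambda/l$,
$$|aS(-\zeta)|=a\left|\frac{\exp(t)-1}{\omega\exp(t/l)-1}\right|\ge\frac{l|t|}{15}=\frac{4\lambda}3.$$
The other terms of $\Phi$ sum to $\lambda$ at $t=0$. On the circle, their sum has modulus at most $\lambda+4\eta|t|\le1.2\lambda$. By Rouché's theorem, $\Phi$ has a root inside the circle. The corresponding eigenpair $(\nu,v)$ satisfies
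$$|1-\nu|\le\frac{40\lambda}l,\qquad\|v-\phi\|_\infty\le\frac{40\lambda}l,\qquad0\le1-|\nu|^2\le\frac{1600\lambda}{l^2}\le\frac12.\tag{11}$$
The bound on $1-|\nu|^2$ follows from (10) and $G\succeq\lambda I$.

*A real root and the lengths.* For real $\zeta>1$,
$$\Phi(\zeta)=\eta-(\zeta^l-1)\Big[\frac a{1+\zeta}-\frac{2(\eta-\lambda)}l\operatorname{Re}\frac1{1+\omega\zeta}\Big].$$
The bracket lies in $(1/3,1)$ when $\zeta^l\le1+3\eta$. So there is a root with $1+\eta<\zeta^l<1+3\eta$. Call its eigenpair $(\nu_0,v^0)$. The entries of $v^0$ decrease and lie in $(1-3\eta,1)$, so $-3\eta\le\chi^Tv^0\le0$. Define
$$\bar\beta=h\big(v^0+(\chi^Tv^0)e_1\big),\qquad\bar s=G\bar\beta,\qquad s=\bar s+\sigma\xi,$$
with $\xi$ as in the length noise model. We have $\chi^T\bar\beta=0$ and $\|\bar\beta-h\mathbf 1\|_\infty\le6\eta h$. Hence $\|\bar s-\frac32\mathbf 1\|_\infty\le27\eta$, and $1\le s_j\le2$ always. The feasible box contains $[0,2h]^l$.

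*No update is clipped.* Put $r=\sigma G^{-1}\xi$. The unconstrained iterates from zero are
$$(I-B^k)\bar\beta+(I-B^k)r.\tag{12}$$
For $k\ge1$, the entries of the first term with $j\ge2$ are $h(1-\nu_0^k)v_j^0$. Its first entry is $\bar s_1+h\nu_0v_1^0(1-\nu_0^{k-1})$, because the first noise-free update sets $\beta_1=\bar s_1$. Moreover,
$$h(1-\nu_0^k)\ge\frac{hk\eta}{1+k\eta}\ge\tfrac12\min(k,h).$$
All entries of the first term therefore lie in $[\frac13\min(k,h),\,h]$. It remains to bound the second term by $\frac13\min(k,h)$.

By Markov's inequality, $\|P\xi\|^2\le32$ with probability at least $7/8$. Assume this. Then
$$\|r\|_G^2\le32\sigma^2/\lambda+\pi^2\sigma^2l/\eta\le1/9.$$
By (10) and the Cauchy–Schwarz inequality, $\|(I-B^k)r\|\le\sqrt k/3\le k/3$.

Next write $Pr=\operatorname{Re}(b\phi)$, where $|b|\le8\sigma/(\lambda\sqrt l)=h/25$, and put $r'=r-\operatorname{Re}(bv)$. Using (11) and $\|\cdot\|_G\le\|\cdot\|_1$, we get
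$$\|r'\|_G\le40\lambda|b|+\pi\sigma\sqrt{l/\eta}\le10\sigma\sqrt{lh}.$$
Also,
$$(G^{-1})_{jj}\le\frac1\eta+\frac2{l\lambda}\le\frac h{80\sigma\sqrt l}.$$
Thus $|(B^kr')_j|^2\le(G^{-1})_{jj}\|r'\|_G^2\le(h/20)^2$. It follows that $\|B^kr\|_\infty\le2h/25+h/20\le h/6$ for all $k\ge0$, and so $\|(I-B^k)r\|_\infty\le h/3$.

All the points (12), and $G^{-1}s=\bar\beta+r$, therefore lie in $[0,2h]^l$. Algorithm 1 follows (12), and $\Delta_k=\frac12\|B^kG^{-1}s\|_G^2$.

*The slow mode is present.* Choose a unit complex vector $g$, depending only on $G$, with $g^TGB=\nu g^TG$. Since $\|G\|\le l$,
$$|\nu|^k|g^Ts|=|g^TGB^kG^{-1}s|\le\sqrt{2l\Delta_k}.$$
Some entry has $|g_j|\ge l^{-1/2}$, and the density of $s_j$ is at most $1/(\pi\sigma)$. Conditioning on the other lengths gives $\Pr\big(|g^Ts|\le\sigma/(8\sqrt l)\big)\le1/8$.

So with probability at least $3/4$, we have $\Delta_k\ge\sigma^2|\nu|^{2k}/(128l^2)$ for all $k$. By (11), $|\nu|^{2k}\ge\exp(-3200\lambda k/l^2)$, which proves the theorem. ∎
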